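# Jury: How Much of a Privacy Budget Can Be Shared Soundly

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems such as the W3C Attribution API give each querier a differential privacy (DP) budget $\epsilon$ and place all queriers under a global budget $g=N\epsilon$. Tholoniat et al. showed that an ordinary global filter breaks the per-querier guarantee, even without collusion. We determine when some other mechanism can provide both guarantees.

Suppose each record can be queried during $R$ round-robin rounds, and the global limit must leave answers untouched while demand on the records involved is at most $\alpha g$. We prove a sharp threshold at $\alpha=1/R$. Below it, a limiter that meters a random sample of the queriers enforces pure global DP. For small $\epsilon$, it also gives each querier $(O(\epsilon\log(n/\delta)),\delta)$-DP on $n$ records, whatever $N$ and the number of queriers. Above the threshold, every mechanism fails. On a static database of polynomial size, non-colluding queriers can give one querier a distinguishing advantage of $\Omega(\min\{1,\epsilon\sqrt N\})$, the order that full collusion achieves against an ordinary filter.

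For systems with $M$ centrally managed budgets that close publicly, we show that the optimal pure per-querier loss is $\epsilon\min\{N,\sqrt M\}$, up to logarithmic factors.

## 1 Introduction

The W3C Attribution API limits privacy loss twice. A small per-querier budget is meant to bound what one advertiser learns about a user. A larger global budget bounds what all advertisers learn together [1, 2]. Multi-analyst databases use the same design [4]. Its appeal is that queriers can be numerous and mostly idle, so a shared budget serves them far better than a fixed partition would.

The Big Bird paper of Tholoniat et al. [1] found a flaw in this design. Queriers choose how much to spend based on what they have learned, and the shared filter passes that information to others. The excess loss can be linear in the number of queriers [1, Thm. 3.2 and App. A.3]. The authors give one sufficient condition for soundness, under which no querier's results affect another's. They judge it unrealistic and conclude that enforcement at several granularities is unsound.

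Their attacks, however, target one mechanism: a deterministic filter with a known capacity. A designer could randomize the capacity, favor some queriers, or replace refused answers with estimates. We therefore ask whether any mechanism can share a global budget and keep a meaningful per-querier guarantee.

*Contribution 1:* For per-record budgets, the kind Attribution uses, we locate the boundary exactly (§3). If a record is available for $R$ rounds, any fraction below $1/R$ of its budget can be shared soundly (Thm. 3.1), and no fraction above $1/R$ can (Thm. 3.2). For example, take $\epsilon=C/\sqrt N$ for a large constant $C$. Below the threshold, each querier's loss is $O(\log N/\sqrt N)$. Above it, whatever the mechanism, some querier can detect a record with advantage $0.9$.

*Contribution 2:* For $M$ centrally managed budgets and any number of rounds, we determine the best guarantee a rule for closing budgets can give (Thm. 4.1). Sharing costs as much as a coalition of about $\sqrt M$ queriers. In particular, for a single global budget, the linear excess loss of [1, Thm. 3.2] can be reduced to a polylogarithmic one.

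## 2 Background

### 2.1 Multi-Querier System Model

We follow [1, Alg. 1] with individual accounting [3]. A database $D$ is a multiset of records, and $D$ and $D+x$ are neighbors. The data does not depend on past answers, which isolates the effect of the shared limit.

There are $T$ rounds. In each, queriers $1,\dots,K$ take turns, in that order, submitting one query, possibly zero. A query is a function $q$ from records to $\mathbb R^d$. Its *ideal answer* is $\sum_{x\in D}q(x)$ plus fresh $\mathrm{Lap}(1)$ noise in each coordinate. Its *cost* to $x$ is $\|q(x)\|_1$. The *demand* on $x$ is the total cost of the queries submitted so far, including the current one.

Each querier's queries cost every record at most $\epsilon\le1$ in total. A per-querier filter enforces this using only that querier's history. The global budget is $g=N\epsilon$ for an integer $N$.

A *mechanism* specifies the distribution of each answer, given $D$ and the transcript so far. It may be stateful, centralized and data-dependent.

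### 2.2 Privacy and Utility Guarantees

**Global DP.** The whole transcript is $g$-DP, even if the queriers collude.

**Per-querier DP.** Queriers are *non-colluding* if each chooses its queries from its own past answers. As in [1], their strategies are otherwise arbitrary and may be agreed in advance. A mechanism is per-querier $(\lambda,\delta)$-DP if, for all non-colluding queriers, each view $V^k$ is $(\lambda,\delta)$-DP.

**Transparency.** A mechanism is *$\alpha$-transparent* if it returns the ideal answer whenever every $x\in D$ with $q(x)\ne0$ has demand at most $\alpha g$. It may do anything otherwise.

Thus $\alpha$ is the fraction of the global budget that queriers can count on. The ordinary filter is $1$-transparent.

## 3 Contribution 1: A Sharp Threshold for Per-Record Budgets

In this section each record carries a *window* of $R$ consecutive rounds. Queries submitted outside the window vanish on that record.

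### 3.1 Below the Threshold: The Jury Limiter

Jury divides the global budget evenly among the rounds. Within a round, it estimates demand from a secret random sample of queriers, the *jurors*.

> **Alg. 1: Jury.** Let $G=g/R$, $\eta=(1-\alpha R)/4$ and $\pi=3\epsilon\ln(8nR/\delta)/(\eta^2G)$. If $\pi\ge1$, use the ordinary filter. Otherwise draw independent bits $\xi_1,\dots,\xi_K\sim\mathrm{Bern}(\pi)$, once for all records and rounds.
>
> To answer querier $k$:
> 1. For each record $x$, let $c_j$ be the cost to $x$ of querier $j$'s query in this round. Set $S_k=\sum_{j\le k}c_j$ and $J_k=\sum_{j<k}\xi_jc_j$.
> 2. Include $x$ if $S_k\le\alpha g$. Drop $x$ if $S_k>G$.
> 3. Otherwise, include $x$ if and only if $J_k\le(1-2\eta)\pi G$.
> 4. Return the ideal answer on the included records.

**Theorem 3.1 (Sharing is sound below $1/R$; proof in §A.2).** *Let $\alpha R<1$ and $\delta\in(0,1)$. Jury is globally $g$-DP and $\alpha$-transparent. Let*
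$$\lambda=\epsilon\left(1+\frac{48R\ln(8nR/\delta)}{(1-\alpha R)^2}\right).$$
*If $\lambda\le1$, then Jury is per-querier $(\lambda,\delta)$-DP on databases of at most $n$ records.*

The bound does not depend on $K$, $N$ or $T$. Queriers may be adaptive and may exhaust any number of budgets.

Under step 3, a querier hears only from jurors, who together spend little on any record. The danger is that jurors identify themselves over time and then behave unlike everyone else. The fixed order prevents this. Information moves only from lower to higher indices, so nothing that querier $k$ sees depends on $\xi_k$. The jury stays representative, and step 2 almost never overrules step 3.

### 3.2 Above the Threshold: Every Mechanism Fails

Jury never carries unspent budget into a later round. This looks wasteful, but no mechanism can promise a larger fraction.

**Theorem 3.2 (Sharing is unsound above $1/R$; proof in §A.3).** *For each $\alpha\in(0,1]$ there are $c,C,N_0>0$ with the following property. Let $\alpha R>1$, $N\ge N_0$ and $K=100N$. There are a finite record universe and a horizon $T$ such that, for every globally $g$-DP and $\alpha$-transparent mechanism, there exist deterministic non-colluding queriers, an index $k$, and neighbors $D,D+x$ of size at most $(N/\epsilon)^C$ with*
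$$\mathrm{TV}\big(V^k(D),V^k(D+x)\big)\ \ge\ \min\{0.9,\ c\,\epsilon\sqrt N\}.$$
*Hence per-querier $(\lambda,\delta)$-DP requires $\lambda+\delta\ge\min\{0.9,\ c\,\epsilon\sqrt N\}$.*

For comparison, the entire transcript of the ordinary filter has KL divergence at most $\epsilon g/2$ between neighbors. Its total variation distance is therefore at most $\epsilon\sqrt N/2$. Up to a constant, no mechanism protects against one querier better than the ordinary filter protects against all of them together.

The attack has three parts.

**Forcing refusals.** Each querier asks a histogram query whose answer it already knows. Transparency makes the first $\lfloor\alpha N\rfloor$ answers correct, and global DP allows at most $N$ correct answers. Any mechanism thus acts as an admission controller.

**Gossiping through refusals.** Queriers encode what they know in their request patterns, using a fingerprinting code [6, 7]. A refused querier eventually decodes the message of someone who requested in an earlier round. The mechanism chooses whose message this is, so we must make every choice useful. To do so, *queriers who know more go first*. Any decoded message then contains something new.

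**Hiding the target.** The mechanism sees the data and controls which measurements spread, so it could spread only misleading ones. Decoy records and one-time pads make its choices independent of the target.

### 3.3 Limitations and Takeaways

**Limitations.** Thm. 3.1 needs a common querier order and a jury hidden from the queriers. It does not repair leakage through adaptively generated data, the other failure mode in [1]. Both theorems concern small $\epsilon$ and large $N$, and say nothing useful at $\epsilon=1$, $g=8$. The attack's decoder takes exponential time. The case $\alpha=1/R$ remains open.

**Takeaways.** Per-querier and global guarantees can coexist if queries are scheduled in a few ordered rounds. If records can be queried over arbitrarily many rounds, no fixed $\alpha>0$ is sound. For such systems, Thm. 3.2 supports the decision in [1] to claim only a global guarantee.

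## 4 Contribution 2: The Cost of $M$ Shared Budgets

The attack of §3.2 exhausts many separate budgets. Central systems often keep only a few, one per block of data [5]. We now measure the loss as a function of their number.

### 4.1 Block Model

Partition the record universe into $M$ nonempty blocks, with no windows. A query's cost to a block is its largest cost to any possible record in that block. Each querier spends at most $\epsilon$ per block.

A *closing rule* sees who submitted which queries. Like the shared limit in [1, Alg. 1], it sees neither data nor answers. Before each answer it may publicly close blocks, which are then omitted from that answer and all later ones.

The rule is *$(\alpha,\beta)$-reliable* if, even against colluding queriers, with probability at least $1-\beta$:

- no block closes while its demand is at most $\alpha g$, and
- every block is closed by the time its demand exceeds $g$.

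Reliability implies global $(g,\beta)$-DP.

### 4.2 Privacy Guarantee

**Theorem 4.1 (Square-root law; proof in §B).** *Fix $\alpha\in(0,1)$. Hidden constants depend only on $\alpha$.*

*(i) For $0<\beta\le1/2$, some $(\alpha,\beta)$-reliable closing rule is per-querier $(\lambda,0)$-DP with*
$$\lambda=O\big(\epsilon\min\{N,\ \sqrt M\log^{3/2}(MKT/\beta)\}\big).$$

*(ii) If $T\ge M\ge2$, $K\ge100N$ and $\beta\le\alpha/20000$, then every $(\alpha,\beta)$-reliable closing rule that is per-querier $(\lambda,0)$-DP has*
$$\lambda=\Omega\big(\epsilon\min\{N,\sqrt M\}\big).$$

Overriding the rule in (i) whenever it errs gives pure global DP and exact transparency at the block level. The per-querier guarantee then becomes $(\lambda,(1+e^\lambda)\beta)$.

Public closings could expose the jurors, so the rule in (i) protects jury membership with DP. For (ii), queriers slightly tilt their request rates according to their measurements. Each stops once its own likelihood ratio has grown too large. A volume argument shows that the closing pattern must react to the tilt.

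## 5 Additional Related Work

**Privacy of analysts.** Dwork, Naor and Vadhan [14], Hsu, Roth and Ullman [15], and Cohen et al. [16] study the accuracy cost of hiding analysts' queries from one another. Our requirement is different. Jury may expose jurors' queries, and it bounds only what they reveal about a record.

**Leakage through allocation.** Shared schedulers are known side channels [18]. Private allocators hide clients' requests from other clients [17, 19]. Showing that requests leak would not prove Thm. 3.2, since they also leak under Jury. The theorem needs $\Omega(N)$ measurements of one record to reach one querier.

**Techniques.** The martingale analysis of Jury follows Ben-Eliezer and Yogev's treatment of adversarial sampling [10]. Lem. A.1 is a packing argument in the style of Hardt and Talwar [22]. Lem. A.2 combines the staircase of Boneh and Shaw [6] with the random biases of Tardos [7]. Thm. 4.1(i) uses the idea of protecting internal randomness with DP, due to Hassidim et al. [11], and a posterior argument similar to [23]. Thm. 4.1(ii) borrows the removal of exposed users from interactive fingerprinting [8], and its volume argument is a multiplicative relative of the fingerprinting lemma [9].

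## 6 Conclusions

Whether a privacy budget can be shared soundly depends on how queries are scheduled and how many budgets there are. With per-record budgets and $R$ rounds, the threshold for the shareable fraction is exactly $1/R$. With $M$ publicly closing budgets, sharing costs a factor of about $\sqrt M$, until the per-querier guarantee is no better than the global one.

## References

[1] P. Tholoniat, A. Caulfield, G. Cavicchioli, M. Chen, B. Case, A. Cidon, R. Geambasu, M. Lécuyer, M. Thomson. Big Bird: Resilient privacy budgeting across untrusted web domains. SOSP 2026. arXiv:2506.05290.

[2] P. Tholoniat et al. Cookie Monster: Efficient on-device budgeting for differentially-private ad-measurement systems. SOSP 2024.

[3] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS 2021.

[4] S. Zhang, X. He. DProvDB: Differentially private query processing with multi-analyst provenance. arXiv:2309.10240.

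[5] M. Lécuyer et al. Privacy accounting and quality control in the Sage differentially private ML platform. SOSP 2019.

[6] D. Boneh, J. Shaw. Collusion-secure fingerprinting for digital data. IEEE Trans. Inf. Theory, 1998.

[7] G. Tardos. Optimal probabilistic fingerprint codes. J. ACM, 2008.

[8] T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT 2015.

[9] M. Bun, T. Steinke, J. Ullman. Make up your mind: The price of online queries in differential privacy. SODA 2017.

[10] O. Ben-Eliezer, E. Yogev. The adversarial robustness of sampling. PODS 2020.

[11] A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, U. Stemmer. Adversarially robust streaming algorithms via differential privacy. NeurIPS 2020.

[12] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.

[13] S. Vadhan, T. Wang. Concurrent composition of differential privacy. TCC 2021.

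[14] C. Dwork, M. Naor, S. Vadhan. The privacy of the analyst and the power of the state. FOCS 2012.

[15] J. Hsu, A. Roth, J. Ullman. Differential privacy for the analyst via private equilibrium computation. STOC 2013.

[16] E. Cohen et al. Continual differential privacy versus retroactivity. arXiv:2611.39725.

[17] S. Angel, S. Kannan, Z. Ratliff. Private resource allocators and their applications. IEEE S&P 2020.

[18] X. Gong, N. Kiyavash. Quantifying the information leakage in timing side channels in deterministic work-conserving schedulers. arXiv:1403.1276.

[19] J. Yang, X. Zhou, M. Mushsharat, S. Ren. Online allocation with differential privacy. arXiv:2611.17554.

[20] D. Freedman. On tail probabilities for martingales. Ann. Probab., 1975.

[21] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML 2015.

[22] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.

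[23] T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. NeurIPS 2023.

## A The Sharp Threshold (§3 Proofs)

### A.1 Preliminaries

**Individual accounting** (cf. [3]). Suppose a group of queriers receives ideal answers on subsets of $D$. Suppose also that the inclusion of a record $x$ is determined by $x$ and the group's queries so far. If the total included cost of each record is always at most $\lambda$, the group's transcript is $\lambda$-DP.

To see this, fix a transcript. The records other than $x$ are included identically under $D$ and $D+x$. Each Laplace density therefore changes by a factor of at most $e^{\|q(x)\|_1}$, and only when $x$ is included.

**Freedman's inequality** [20]. Let $(X_k)$ be a martingale started at $0$, with increments bounded by $b$ in absolute value and total conditional variance at most $v$. Then
$$\Pr\big[\max_k|X_k|\ge a\big]\le2\exp\left(-\frac{a^2}{2(v+ab/3)}\right).$$

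### A.2 Proof of Theorem 3.1

If $\pi\ge1$, then $g=RG\le\lambda$ and the ordinary filter suffices. Assume $\pi<1$, which implies $\epsilon\le\eta G$.

Step 2 gives transparency. It also caps each record's included cost at $G$ per round. Conditioning on $\xi$ and applying individual accounting gives global $g$-DP.

For per-querier DP, consider the *simplified limiter*, which omits step 2 and always applies the test in step 3.

**The simplified limiter is per-querier $(\lambda,0)$-DP.** Fix $\xi$ and $k$. Consider the group consisting of $k$ and the jurors $j<k$. Inclusion decisions for this group depend only on the record and the group's own queries.

In each round, the jurors' included cost on a record is at most $(1-2\eta)\pi G+\epsilon\le\pi G$. Querier $k$ adds at most $\epsilon$ over all rounds. The group's transcript is therefore DP with parameter $\epsilon+R\pi G=\lambda$. The same holds for $V^k$, also after averaging over $\xi$.

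**The two limiters rarely differ.** Fix $D$, the queriers' coins and all Laplace noise, and run the simplified limiter. By induction on $j$, the queries of querier $j$ *in all rounds* are functions of $\xi_1,\dots,\xi_{j-1}$.

Fix a record and a round in its window. Then $c_j$ and $S_j$ are functions of $\xi_{<j}$, so
$$X_k=\sum_{j\le k}(\xi_j-\pi)\,c_j\,\mathbf 1[S_j\le G]$$
is a martingale. Its increments are at most $\epsilon$, and its total conditional variance is at most $\pi\epsilon G$. Freedman's inequality gives
$$\Pr\big[\max_k|X_k|\ge\eta\pi G\big]\le2e^{-\eta^2\pi G/(3\epsilon)}=\frac{\delta}{4nR}.$$
Outside this event, the test in step 3 agrees with step 2:

- If $S_k\le\alpha g=(1-4\eta)G$, then $J_k\le(1-3\eta)\pi G$, and the test includes the record.
- If $S_k>G$, let $j<k$ be the last index with $S_j\le G$. Then $S_j>G-\epsilon\ge(1-\eta)G$. Hence $J_k\ge\pi S_j+X_j>(1-2\eta)\pi G$, and the test drops the record.

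By a union bound over records and rounds, the two executions coincide with probability at least $1-\delta/4$. Jury is therefore per-querier $(\lambda,(1+e^\lambda)\delta/4)$-DP. Finally, $1+e^\lambda<4$. ∎

### A.3 Proof of Theorem 3.2

The attack can leave rounds unused, so assume $R=\lfloor1/\alpha\rfloor+1$. Let $s=\lfloor\alpha N\rfloor$, and let $t$ be the largest odd integer at most $(\alpha-1/R)N/2$. For large $N$ we have $t=\Omega(N)$ and
$$R(s-t)\ge N+(\alpha R-1)N/2-R\ge N+1.\tag{1}$$

Time is divided into disjoint windows $0,1,2,\dots$. A record consists of a window and a string $u\in[L]^K$, where $L$ is chosen below. The histogram query $h_k$ maps a record of the current window to the basis vector $e_{u_k}\in\mathbb R^L$, and all other records to zero.

We use random databases and randomness shared among the queriers. Both are fixed at the end of the proof.

#### A.3.1 Forcing refusals

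Each window after window 0 is a *probe*. It contains $\mu$ copies of a fresh uniform string $u$.

During a probe, each querier $k$ either stays silent or *requests* once, by asking $\epsilon h_k$. The request *succeeds* if $u_k$ is the unique largest coordinate of the answer. Otherwise it is *refused*. Queriers know $u$, but their strategies use it only after the window ends.

**Lemma A.1 (Probes).** *Let $\Delta>0$, $\ln L\ge N(2\Delta+1)+K+\Delta$ and $\mu=\lceil(\ln L+2\Delta)/\epsilon\rceil$. In each probe, except with probability $(N+1)e^{-\Delta}$, the first $s$ requests succeed and at most $N$ requests succeed.*

*Proof.* The first $s$ requests create demand at most $\alpha g$, so they receive ideal answers. Such a request succeeds if the noise at $u_k$ exceeds $-\Delta$ and every other noise coordinate is below $\mu\epsilon-\Delta$. This fails with probability at most $\frac12(e^{-\Delta}+Le^{\Delta-\mu\epsilon})\le e^{-\Delta}$.

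Now delete this probe's $\mu$ records. The transcript through the end of the window becomes independent of $u$. In that execution, more than $N$ requests succeed with probability at most $2^KL^{-(N+1)}$.

Apply group privacy for each $u$, and then average over $u$. With the records present, the probability is at most
$$e^{\mu g}\,2^KL^{-(N+1)}\le e^{N(2\Delta+1)}\,2^K/L\le e^{-\Delta}.$$
Here we used $\mu\epsilon\le\ln L+2\Delta+1$. A union bound, with $s\le N$, finishes the proof. ∎

#### A.3.2 Gossiping through refusals

**Lemma A.2 (Gossip).** *Suppose each querier $k$ holds a bit $z_k$ after window 0, computed by a strategy that does not use the probe strings. For $\zeta\in(0,1)$, there is a non-colluding protocol with $(K/\zeta)^{O(R)}$ probes that achieves the following with probability at least $1-\zeta$. All but at most $N$ queriers learn at least $t$ pairs $(j,z_j)$, and no querier accepts a false pair.*

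*Proof.* A *state* is a partial function from $[K]$ to $\{0,1\}$, viewed as a set of pairs. There are $3^K$ states. Querier $k$ starts in state $\{(k,z_k)\}$ and is *active* while its state has fewer than $t$ pairs.

The protocol has $Kt$ phases, and states change only between phases. A state is *held* if some active querier is in it.

**Schedules.** In each phase, draw a fresh shared random function from states to $[H]$, where $H=\lceil3K^3t/\zeta\rceil$. Except with probability $\zeta/3$ over all phases, it is injective on the held states.

Label each state of size $1,\dots,t-1$ by its size and hash. Order the labels by *decreasing size*, and then by hash. A *schedule* cuts this list into $R+1$ consecutive intervals, possibly empty. The first $R$ intervals are its *slots*. There are at most $(tH)^R$ schedules.

Call a schedule *good* if each slot contains at most $s$ queriers and the slots together contain more than $N$.

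Suppose that more than $N$ queriers are active and the hash is injective on held states. Then a good schedule exists. Indeed, each querier belongs to the domain of its own state, so fewer than $t$ queriers share a label. Fill the slots greedily. Either all active queriers fit, or each slot receives more than $s-t$ of them and (1) applies.

**Protocol.** In each phase, run $\ell$ probes for every schedule. Let $p_0=1/(4RK^2)$ and $Z=2\ln((1-p_0)/p_0)$. For each probe, draw from the shared randomness:

- a uniform *pivot* $i\in[R]$;
- a bias $p\in[p_0,1-p_0]$ with density $1/(Zp(1-p))$;
- independent bits $w_\sigma\sim\mathrm{Bern}(p)$, one for each state $\sigma$.

A querier whose state $\sigma$ lies in slot $j$ requests in round $j$ of the window if $j>i$, or if $j=i$ and $w_\sigma=1$. Everyone else stays silent. Let $y_k=1$ if $k$ requests and is refused, and $y_k=0$ otherwise.

For each schedule, a querier $k$ in slot $j$ keeps a score for every state $\sigma$ in a slot $i<j$. The score is the sum of $y_k(w_\sigma-p)$ over that schedule's probes with pivot $i$. At the end of the phase, $k$ merges into its state every $\sigma$ that has a score of at least
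$$\tau=\frac{\ell}{4RZK^2}.$$
Conflicts are resolved arbitrarily.

For the analysis, replace any outcome that violates the conclusion of Lem. A.1 by the outcome in which exactly the first $s$ requests succeed, or all of them if there are fewer. Choose $\Delta$ so that, with probability at least $1-\zeta/3$, no replacement occurs.

**States that are not held have low scores.** If $\sigma$ is not held, then $w_\sigma$ affects no request. Given the past, $i$ and $p$, it is independent of $y_k$. The score is therefore a martingale with increments in $[-1,1]$. By the Azuma–Hoeffding inequality, it ends at $\tau$ or above with probability at most $e^{-\tau^2/(2\ell)}$.

**Some held state has a high score.** Consider a probe of a good schedule, and condition on the database and the past. Let $Y=\sum_ky_k$. Let $F_i(p)$ be the expectation of $Y$ under pivot $i$ and bias $p\in[0,1]$.

The mechanism sees $(i,p,w)$ only through who requests and when. Pivot $i$ with bias $0$ produces the same requests as pivot $i+1$ with bias $1$. Hence $F_i(0)=F_{i+1}(1)$. Also $F_R(0)=0$, because nobody requests, and $F_1(1)\ge1$, because more than $N$ queriers request. Telescoping gives
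$$\sum_i\big(F_i(1)-F_i(0)\big)\ge1.$$
Moving either endpoint inward by $p_0$ changes $F_i$ by at most $K^2p_0$. Therefore
$$\sum_i\big(F_i(1-p_0)-F_i(p_0)\big)\ge\tfrac12.\tag{2}$$

Differentiating the product distribution of the bits gives
$$\mathbb E\Big[Y\sum_{\sigma\text{ held, in slot }i}(w_\sigma-p)\ \Big|\ i,p\Big]=p(1-p)F_i'(p).\tag{3}$$

Slots before the pivot are silent. The pivot slot has at most $s$ queriers and goes first, so none of them is refused. Thus only queriers in later slots contribute to $Y$. The quantity inside the expectation in (3) is therefore exactly the total increase in the scores of held states.

Averaging (3) over $i$ and $p$ and using (2), this increase has conditional mean at least $1/(2RZ)$. It lies in $[-K^2,K^2]$. By Azuma–Hoeffding, its sum over $\ell$ probes is at least $\ell/(4RZ)=\tau K^2$, except with probability $e^{-\tau^2/(2\ell)}$. There are at most $K^2$ pairs of a querier and a held state, so one such pair has score at least $\tau$.

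We have listed at most $Kt(tH)^R(K3^K+1)$ bad score events, and $\tau^2/(2\ell)=\ell/(32R^2Z^2K^4)$. Some $\ell$ polynomial in $K$, $R$ and $\log(1/\zeta)$ makes their total probability at most $\zeta/3$.

**Progress.** Suppose no bad event occurs. Only held states are merged, so by induction every state contains only true pairs.

While more than $N$ queriers are active, each phase makes some active querier, in state $\sigma$, merge a state $\sigma'$ from an earlier slot. The ordering gives $|\sigma'|\ge|\sigma|$ and $\sigma'\ne\sigma$. Hence $\sigma'\not\subseteq\sigma$, and the querier's state grows. Active states can grow fewer than $Kt$ times in total. So at most $N$ queriers are active at the end. ∎

#### A.3.3 Hiding the target

Window 0 contains $B$ independent uniform strings. Let the target $x$ be one more uniform string, known to the queriers. It is present in window 0 in world $\chi=1$ and absent in world $\chi=0$.

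Each querier $k$ asks $\epsilon_0h_k$, where $\epsilon_0=\alpha\epsilon/100$. The total demand is $\alpha g$, so all answers are ideal. Let $b_k$ indicate that coordinate $x_k$ of querier $k$'s answer exceeds $\epsilon_0/2$. Define
$$\gamma=\tfrac12\big(1-e^{-\epsilon_0/2}\big),\qquad \rho=\Pr\big[\mathrm{Bin}(t,\tfrac12+\gamma)>t/2\big].$$
An empty bucket exceeds $\epsilon_0/2$ with probability $\frac12-\gamma$. A bucket with one record does so with probability $\frac12+\gamma$.

Let $\mathcal W$ consist of the actual database, as a multiset, and these $K$ answers.

**Lemma A.3 (Decoys).** *Let $B=\lceil(K+\ln(2/\zeta))/\zeta^2\rceil$, and let $L$ exceed a sufficiently large polynomial in $K/\zeta$. In each world, with probability at least $1-\zeta$ over $\mathcal W$, every $I\subseteq[K]$ of size $t$ satisfies*
$$\Pr\big[\mathrm{maj}(b_I)=\chi\mid\mathcal W\big]\ge\rho-\zeta.$$

*Proof.* In world 0, $x$ is independent of $\mathcal W$. Given $\mathcal W$, the bits $b_k$ are therefore independent. The mean of $b_k$ is the fraction of coordinates in answer $k$ that exceed $\epsilon_0/2$.

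At most $B$ buckets per answer are nonempty. By Chebyshev's inequality, with probability at least $1-\zeta$, all $K$ fractions are within $\zeta/K$ of $\frac12-\gamma$. The conditional law of $b$ is then within total variation $\zeta$ of $\mathrm{Bern}(\frac12-\gamma)^K$, which gives the claim.

In world 1, given $\mathcal W$, the target is uniform among the $B+1$ strings. Except with probability $K(B+1)^2/L\le\zeta/2$, no two strings agree in any coordinate. In that case, the vectors $b$ that the different strings would produce are independent draws from $\mathrm{Bern}(\frac12+\gamma)^K$.

For a fixed $I$, Hoeffding's inequality shows that the fraction of these vectors with majority 1 on $I$ is below $\rho-\zeta$ with probability at most $e^{-2B\zeta^2}$. A union bound over at most $2^K$ sets contributes at most $\zeta/2$. ∎

#### A.3.4 Completing the proof

Draw shared uniform bits $r_1,\dots,r_K$, and run the gossip protocol on $z_k=b_k\oplus r_k$. If querier $k$ ends with at least $t$ pairs, let $I_k$ be the first $t$ indices in its state. It removes the pads from those bits and guesses that $\chi$ is their majority. Otherwise it guesses at random.

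The vector $z$ is uniform and independent of $(\mathcal W,x)$. The remaining interaction is generated from $\mathcal W$, $z$ and fresh randomness. So, given $\mathcal W$, whether $k$ finishes and the set $I_k$ are jointly independent of $x$, and hence of $b$.

Let $f_k^\chi$ be the probability that $k$ finishes in world $\chi$. Lems. A.2 and A.3 give
$$\Pr[k\text{ guesses correctly}\mid\chi]\ge\tfrac12+f_k^\chi\big(\rho-\tfrac12\big)-3\zeta.$$

Take $\zeta=(2\rho-1)/100$. In each world, the average of $f_k^\chi$ over $k$ is at least $0.99(1-\zeta)\ge0.98$. Adding the bounds for the two worlds, some fixed $k$ has distinguishing advantage at least
$$0.98(2\rho-1)-6\zeta=0.92(2\rho-1).$$

The standard binomial estimate gives $2\rho-1\ge\min\{0.99,\ c'\gamma\sqrt t\}$ for an absolute $c'>0$. Since $\gamma=\Omega(\epsilon)$ and $t=\Omega(N)$, the advantage is at least $\min\{0.9,\ c\,\epsilon\sqrt N\}$.

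The database without $x$, the target, and the queriers' coins have the same joint distribution in both worlds. By averaging, we can fix them all without reducing the advantage. Finally, $\zeta\ge\gamma/50=\Omega(\epsilon)$, so $B$, $\mu$ and the number of probes are all $(N/\epsilon)^{O(R)}$. ∎

## B The Square-Root Law (§4 Proofs)

### B.1 Proof of Theorem 4.1(i)

Measure demand in units of $\epsilon$. For a large absolute constant $C$, set
$$\eta=\frac{1-\alpha}5,\quad\eta_1=\frac\eta8,\quad\delta_1=\frac{\beta\eta_1}{12K},\quad\epsilon_1=\frac{\eta_1}{\sqrt{8M\ln(1/\delta_1)}},\quad\pi=\frac{C\ln(MKT/\beta)}{\eta\,\epsilon_1N}.$$
If $\pi\ge1$, close each block when its demand first exceeds $N$. This gives $\lambda\le g$, which suffices.

Otherwise, draw independent jury bits $\xi_k\sim\mathrm{Bern}(\pi)$. For a given block and step, let $d_k\in[0,1]$ be querier $k$'s cumulative demand, and let $J=\sum_k\xi_kd_k$.

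For each block, run AboveThreshold on $J$ at every step. It uses threshold $(1+\alpha)\pi N/2$, threshold noise $\mathrm{Lap}(2/\epsilon_1)$ and per-step noise $\mathrm{Lap}(4/\epsilon_1)$. Close the block when the test fires. As a safeguard, also close it if $J>\pi N$.

**Privacy.** Fix $\xi$ and the noise in these tests. Closings now depend only on the jurors' queries. The safeguard limits the jurors' included cost on each block to $\pi N\epsilon$. Individual accounting for the jurors together with any one querier gives $\lambda\le\epsilon(1+\pi N)$, as required.

**Reliability.** We analyze the rule without the safeguard and show that the safeguard is almost never needed.

Each AboveThreshold instance is $\epsilon_1$-DP with respect to one bit of $\xi$ [12, Thm. 3.23]. Interleaved pure-DP mechanisms satisfy advanced composition [13]. The transcript $\mathcal T$ is therefore $(\eta_1,\delta_1)$-DP with respect to one bit of $\xi$.

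Let $P_0$ and $P_1$ be the laws of $(\mathcal T,\xi_{<k})$ given $\xi_k=0$ and $\xi_k=1$. For the event $E=\{dP_1/dP_0>e^{2\eta_1}\}$,
$$P_1(E)\le e^{\eta_1}P_0(E)+\delta_1\le e^{-\eta_1}P_1(E)+\delta_1.$$
So $E$ has probability at most $2\delta_1/\eta_1$ under both laws. The same holds with the laws exchanged. By Bayes' rule, except with probability $4K\delta_1/\eta_1=\beta/3$, all the posteriors $\pi_k=\Pr[\xi_k=1\mid\mathcal T,\xi_{<k}]$ satisfy $|\pi_k-\pi|\le\eta\pi/2$.

Condition on $\mathcal T$, which fixes $d$ for every block and step. If $\sum_kd_k>N$, scale $d$ down so that its sum is $N$. Apply Freedman's inequality to
$$\sum_k(\xi_k-\pi_k)\,d_k\,\mathbf 1[\pi_k\le2\pi].$$
This sum exceeds $\eta\pi N/2$ in absolute value with probability at most $2e^{-\eta^2\pi N/20}$. Take a union bound over the $MKT$ pairs of a block and a step. Except with probability $2\beta/3$ in total:

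- demand at most $\alpha N$ implies $J\le(\alpha+\eta)\pi N$;
- demand above $N$ implies $J\ge(1-\eta)\pi N$.

Except with a further probability $\beta/3$, the combined noise in every test is at most $\eta\pi N$ in absolute value. The threshold equals $(\alpha+2.5\eta)\pi N=(1-2.5\eta)\pi N$, so both reliability conditions hold. On the same event, $J>\pi N$ makes the test fire, so the safeguard changes nothing. ∎

### B.2 Proof of Theorem 4.1(ii)

Use $K=100N$ queriers, leaving any others idle. Number the blocks $0,\dots,m$, where $m=M-1$. Compare the empty database ($\chi=0$) with a single record in block 0 ($\chi=1$).

**From DP to a constraint on the rule.** In the first round, each querier counts block 0 at cost $\epsilon_0=\alpha\epsilon/100$ and thresholds its answer at $\epsilon_0/2$. Condition throughout on block 0 staying open in this round. This event is public, does not depend on $\chi$, and has probability at least $1-\beta$. Conditionally, reliability fails with probability at most $2\beta$.

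The queriers now hold independent bits $b_k$, each equal to $\chi$ with odds $e^\kappa$, where
$$\kappa=\ln(2e^{\epsilon_0/2}-1)\in[\epsilon_0/2,\ \epsilon_0].$$

Each block $i\ge1$ then gets its own round. A *row* in $\{0,1,*\}^m$ describes one querier's behavior: it spends $\epsilon$ on block $i$ exactly when entry $i$ is 1. Let $y_i=+1$ if block $i$ is closed by the end of its round, and $y_i=-1$ otherwise. For a law $P$ on rows, let $w_P(y)$ be the probability of $y$ when the rows are drawn independently from $P$.

Suppose $e^{-\kappa}P^0\le P^1\le e^\kappa P^0$. A querier holding bit $b$ can draw its row from the distribution $(e^\kappa P^b-P^{1-b})/(e^\kappa-1)$. In world $\chi$, its row then has law $P^\chi$. This is the usual simulation from randomized response [21]. Since $y$ is public, per-querier DP gives
$$e^{-\lambda}w_{P^0}(y)\le w_{P^1}(y)\le e^\lambda w_{P^0}(y)\quad\text{for all }y.\tag{4}$$

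**A family of row laws.** Let $a=\alpha/2000$ and $\theta=\kappa/(40\sqrt m)$. For $p\in[a,\frac12]$ and a sign $v$, define
$$\psi(p)=\min\{p-a,\ \tfrac12-p,\ a\},\qquad\varphi_v(p)=p-\theta v\,\psi(p).$$
Each $\varphi_v$ is an increasing bijection of $[a,\frac12]$.

Fix $p\in[a,\frac12]^m$ and $y\in\{\pm1\}^m$, and let $q_i=\varphi_{y_i}(p_i)$. Generate a row one entry at a time. Keep track of the log-likelihood ratio $\Lambda$ of the entries so far, under biases $q$ against biases $p$. Once $|\Lambda|>\kappa/2$, the row *retires*, and its remaining entries are $*$. Let $P^0_{p,y}$ and $P^1_{p,y}$ be the laws obtained by drawing the entries with biases $p$ and $q$, respectively.

Since $|q_i-p_i|\le\theta a$, each entry changes $\Lambda$ by at most $\theta$. So $|\Lambda|\le\kappa$ always, and (4) applies to this pair. Write $w^\chi(p,y)=w_{P^\chi_{p,y}}(y)$.

Under biases $p$, the increments of the unstopped process $\Lambda$ are independent. Their variances and absolute means are at most $\theta^2$, so the total drift is at most $\kappa/4$. Kolmogorov's inequality gives
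$$P^0_{p,y}[\text{the row contains }*]\le\frac{m\theta^2}{(\kappa/4)^2}=\frac1{100}.\tag{5}$$

**An adaptive experiment.** Draw $p$ uniformly from $[a,\frac12]^m$. Let the queriers use biases $p$ and decide on retirement using the closings they actually observe. This is possible because retirement before entry $i$ depends on $y$ only through $y_{<i}$.

The pair $(p,y)$ has density $w^0(p,y)/(\frac12-a)^m$. Expectations below refer to this experiment. Let $U$ be the number of rows that contain $*$.

**Case 1: $\mathbb EU\ge K/20$.** Choose $(p,y)$ with $w^0(p,y)>0$ and $\mathbb E[U\mid p,y]\ge K/20$. Obtain $P'$ from $P^0_{p,y}$ by multiplying the mass of rows containing $*$ by $e^\kappa$ and normalizing. By (5), the normalizing constant lies in $[1,e^{\kappa/50}]$. So (4) applies, and Jensen's inequality gives
$$e^\lambda\ge\frac{w_{P'}(y)}{w^0(p,y)}\ge e^{-\kappa K/50}\,\mathbb E\big[e^{\kappa U}\mid p,y\big]\ge e^{3\kappa N}.$$

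**Case 2: $\mathbb EU<K/20$.** Then $\Pr[U>K/2]\le1/10$.

Fix $q$. Queriers can draw entries with biases $q$ and compute $p_i=\varphi_{y_i}^{-1}(q_i)$ after seeing $y_i$. This is again a valid adaptive strategy, so
$$\sum_yw^1\big(\varphi_y^{-1}(q),y\big)=1.$$
Integrate over $q$, change variables separately for each $y$, and apply (4):
$$\big(\tfrac12-a\big)^m=\sum_y\int w^1(p,y)\prod_i\varphi'_{y_i}(p_i)\,dp\ \ge\ e^{-\lambda}\big(\tfrac12-a\big)^m\ \mathbb E\prod_i\varphi'_{y_i}(p_i).$$
By Jensen's inequality,
$$\lambda\ge\sum_i\mathbb E\ln\varphi'_{y_i}(p_i).\tag{6}$$

Call $p_i$ *low* if $p_i<2a$, and *high* if $p_i>\frac12-a$. Each has probability $\omega=a/(\frac12-a)\ge\alpha/1000$. Call round $i$ *wrong* if $p_i$ is low and $y_i=+1$, or if $p_i$ is high and $y_i=-1$. The derivative in (6) is $1-\theta$ in wrong rounds, $1+\theta$ in the other low or high rounds, and $1$ otherwise.

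We now bound the probability of a wrong round.

- If $p_i$ is low, the expected number of requests is at most $\alpha N/10$. By Markov's inequality, demand exceeds $\alpha g$ with probability at most $1/10$.
- If $p_i$ is high, note that it is independent of earlier retirements. So at least $50N$ queriers remain with probability at least $9/10$. Each requests with probability above $0.49$. By Chebyshev's inequality, at most $N$ of them request with probability below $1/10$.

Reliability now bounds the probability that round $i$ is wrong by $3\omega/10+2\beta\le\omega/2$. Each term of (6) is therefore at least
$$\tfrac32\omega\ln(1+\theta)+\tfrac12\omega\ln(1-\theta)\ge\omega\theta/2.$$
Hence $\lambda\ge\omega\kappa\sqrt m/80$.

Combining the two cases,
$$\lambda\ge\kappa\min\{3N,\ \omega\sqrt m/80\}=\Omega\big(\epsilon\min\{N,\sqrt M\}\big).\qquad∎$$
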